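\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Algorithm}{Algorithm}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\bb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\nul}{nullity}

\begin{document}
\begin{frontmatter}
\title{The number of matrix inversions in a breakdown-free accelerated
iteration for algebraic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The accelerated fixed-point iteration (AFPI) of order $r$ for the discrete-time
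algebraic Riccati equation (DARE) with positive semidefinite weights inverts
$r-1$ matrices per step. Chiang showed that it converges without any stability
assumption on the closed-loop matrix. We determine how far the number of
inversions can be reduced by branch-free formulas, the same for every matrix
size, in which sums, products and conjugate transposes are free. If the formula
must run on every solvable DARE, then $\lceil\log_2r\rceil$ inversions are
necessary and sufficient for a step of order $r$. The lower bound applies to
every such formula that returns the solution whenever the $r$th power of the
closed-loop matrix vanishes, so doubling is optimal in this class. In contrast,
four inversions suffice for every $r$ if the formula has to run only when the
closed-loop matrix is stable.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Linear-quadratic control and Kalman filtering both lead to the discrete-time
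algebraic Riccati equation (DARE)
\begin{align}\label{dare}
X=R_{\rm d}(X):=H+A^\ast X(I+GX)^{-1}A,
\end{align}
in which $A,G,H\in\C^{n\times n}$ are given and $G,H$ are positive semidefinite
\cite{LR}. When \eqref{dare} has a positive semidefinite solution we call it
solvable, and it then has a minimal such solution $X_\star$. The closed-loop
matrix of a solution $X$ is $T_X:=(I+GX)^{-1}A$.

The fixed-point iteration $H_1=H$, $H_{k+1}=R_{\rm d}(H_k)$ converges to
$X_\star$. The structure-preserving doubling algorithm (SDA)
\cite{Anderson,LinXu} reaches $H_{2^s}$ with $s$ matrix inversions; see
\cite{HLL,Poloni,LLXLL} for its history and variants. Lin and Chiang
\cite{LC18,LC20} used a semigroup property to construct an accelerated
fixed-point iteration (AFPI) of any order $r\geq2$. One step multiplies the
index $k$ by $r$ at the cost of $r-1$ inversions, and $r=2$ gives SDA.

Chiang \cite{Chiang} proved that AFPI is not confined to the regular case
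$\rho(T_{X_\star})<1$. It is well defined and converges with R-order at least
$r$ for every solvable DARE with $H\neq0$, wherever the eigenvalues of
$T_{X_\star}$ lie. Chiang and Fan \cite{CF} extended the method to other
extremal solutions. Since the order is arbitrary, it is natural to ask whether
some method of the same generality gains more than a factor of two per
inversion, perhaps by spending more matrix products.

The two closest lower bounds that we know do not answer this question. Kung's
bound on the efficiency of an iteration \cite{Kung} rests on degrees, and so it
charges for products as well as divisions. Reutenauer \cite{Reutenauer} proved
that an entry of the inverse of a generic $d\times d$ block matrix needs $d$
nested inversions. A bound of that kind depends only on the rational function
being computed. We shall see that $H_N$, as a rational function, can be written
with four inversions for every $N$. A lower bound that grows with $N$ must
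therefore use the set of data on which the formula runs.

We work with \emph{schemes}: branch-free formulas, independent of $n$, built from
linear combinations, products, conjugate transposes and inversions. Only
inversions are counted. The main contributions are the following.
\begin{enumerate}
\item Suppose that a scheme inverts $s$ matrices, of sizes $d_1n,\ldots,d_sn$,
runs on every solvable DARE with $H\neq0$, and returns $X_\star$ whenever
$T_{X_\star}^N=0$. Then
\begin{align}\label{bound}
N\leq(1+d_1)(1+d_2)\cdots(1+d_s).
\end{align}
The same holds with $z^N$ replaced by any polynomial of degree $N$ whose zeros
lie in the open unit disk (Theorem~\ref{main} and Corollary~\ref{cor}).
\item The bound \eqref{bound} is attained for all $d_1,\ldots,d_s$. In
particular, a breakdown-free step of AFPI needs exactly $\lceil\log_2r\rceil$
inversions of size $n$ (Theorem~\ref{exact}).
\item If the scheme has to run only in the regular case, four inversions of size
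$n$ suffice for every $r$ (Proposition~\ref{four}). The logarithm is thus caused
by the case $\rho(T_{X_\star})\geq1$ treated in \cite{Chiang}.
\end{enumerate}
The lower bound follows a scheme along families of degenerate equations and shows
that a certain nullity is both convex and integer valued. The idea of combining
these two properties is taken from the work of Derksen and Makam on matrix
semi-invariants \cite{DM17}.

Section~2 contains the definitions and auxiliary results. Section~3 proves the
lower bound. Section~4 gives the schemes that attain it and two examples, and
Section~5 concludes.

Throughout, $\mathbb{K}_n$ is the set of triples $(A,G,H)$ of $n\times n$
matrices with $G,H\geq0$, where $\geq$ and $>$ refer to the Loewner order. We
write $\mathbb{D}$ for the open unit disk, $\rho(\cdot)$ for the spectral radius,
$\|\cdot\|$ for the spectral norm, $\nul(\cdot)$ for the dimension of the kernel,
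$\oplus$ for the direct sum, and $e_j$ for the $j$th unit vector. A polynomial
in several matrices is a noncommutative polynomial with complex coefficients.

\section{Preliminaries}

We first make the class of algorithms precise. It is the model of noncommutative
circuits with division \cite{HW}, extended by conjugate transposes and by
inverses of block matrices.

\begin{Definition}\label{scheme}
A scheme of type $(d_1,\ldots,d_s)$ is a list of formulas $F_1,\ldots,F_s,Y$ that
do not depend on $n$. Each $F_j$ is a $d_j\times d_j$ block matrix whose blocks
are polynomials in $A,A^\ast,G,H$ and in the $n\times n$ blocks of $F_i^{-1}$ and
$F_i^{-\ast}$, $i<j$. The output $Y$ is such a polynomial with $i\leq s$; several
outputs are allowed. The scheme breaks down at $(A,G,H)$ if one of
$F_1,\ldots,F_s$, evaluated in this order, is singular.
\end{Definition}

There is no restriction on the degrees or coefficients of the polynomials. The
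accuracy of a scheme is measured by the equations that it solves exactly.

\begin{Definition}\label{pexact}
Let $p$ be a monic polynomial whose zeros lie in $\mathbb{D}$. A scheme is
$p$-exact if, for every $n$ and every DARE with $G=I$, $H>0$ and
$p(T_{X_\star})=0$, it does not break down and returns $Y=X_\star$.
\end{Definition}

For $(A,G,H)\in\mathbb{K}_n$, define $\mathbb{X}_k=(A_k,G_k,H_k)$ by
$\mathbb{X}_1=(A,G,H)$ and
\begin{align}\label{rec}
A_{k+1}=A\Delta_kA_k,\quad G_{k+1}=G+A\Delta_kG_kA^\ast,\quad
H_{k+1}=H_k+A_k^\ast H\Delta_kA_k,
\end{align}
where $\Delta_k=(I+G_kH)^{-1}$. It is known \cite{LC20,Chiang} that
$\mathbb{X}_k\in\mathbb{K}_n$, that $H_k$ is the $k$th fixed-point iterate, and
that the map $\mathbb{X}_1\mapsto\mathbb{X}_r$ sends $\mathbb{X}_k$ to
$\mathbb{X}_{rk}$. This map is one step of AFPI of order $r$.

A \emph{trajectory} of length $N$ is a sequence $(x_i,y_i)_{i=0}^N$ of pairs of
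vectors in $\C^n$ with
\begin{align}\label{traj}
x_{i+1}=Ax_i-Gy_{i+1},\qquad y_i=Hx_i+A^\ast y_{i+1},\qquad 0\leq i<N.
\end{align}
The following facts are standard. We include the short proofs.

\begin{Lemma}\label{bvp}
Let $(A,G,H)\in\mathbb{K}_n$. Then the following statements hold.
\begin{itemize}
\item[{\rm(a)}] For $N\geq0$ there is exactly one trajectory with prescribed
$x_0$ and $y_N$.
\item[{\rm(b)}] For $N\geq1$ it satisfies $x_N=A_Nx_0-G_Ny_N$ and
$y_0=H_Nx_0+A_N^\ast y_N$.
\item[{\rm(c)}] Every solution $X\geq0$ of \eqref{dare} satisfies
\begin{align}\label{err}
X-H_N=(T_X^N)^\ast(X+XG_NX)T_X^N.
\end{align}
\item[{\rm(d)}] If $H>0$ and $X\geq0$ is a solution, then $\rho(T_X)<1$ and
$X=X_\star$.
\end{itemize}
\end{Lemma}
\begin{proof}
By \eqref{traj},
$x_i^\ast y_i-x_{i+1}^\ast y_{i+1}=x_i^\ast Hx_i+y_{i+1}^\ast Gy_{i+1}$. If
$x_0=y_N=0$, summation gives $Hx_i=Gy_{i+1}=0$ for $i<N$. Then $x_{i+1}=Ax_i$ and
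$y_i=A^\ast y_{i+1}$, so the trajectory is zero. The linear system is square,
which proves (a).

Part (b) is \eqref{traj} when $N=1$. If it holds for $N=k$, then
$y_k=Hx_k+A^\ast y_{k+1}$ gives $x_k=\Delta_k(A_kx_0-G_kA^\ast y_{k+1})$. Insert
this into $x_{k+1}=Ax_k-Gy_{k+1}$ and
$y_0=H_kx_0+A_k^\ast(Hx_k+A^\ast y_{k+1})$. Since
$I-H\Delta_kG_k=\Delta_k^\ast$, the resulting coefficients are those of
\eqref{rec}.

For each vector $x$, the pairs $(T_X^ix,XT_X^ix)$ form a trajectory. By (b),
$A_N=(I+G_NX)T_X^N$ and $X=H_N+A_N^\ast XT_X^N$, and (c) follows.

If $H>0$, then (c) with $N=1$ gives $X-T_X^\ast XT_X>0$, so $\rho(T_X)<1$. Two
solutions $X,X'\geq0$ satisfy $X-X'=T_X^\ast(X-X')T_{X'}$ and therefore coincide.
\end{proof}

By \eqref{err}, a scheme that computes $H_N$ is $z^N$-exact. For example, $s$
steps of SDA form a $z^{2^s}$-exact scheme of type $(1,\ldots,1)$.

We need two results from the literature. The first is the regularity lemma of
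Ivanyos, Qiao and Subrahmanyam \cite{IQS}. We state it for polynomial entries and
recall the proof of \cite[Section~2.3]{DM18}, which covers this case.

\begin{Lemma}\label{reg}
Let $L$ be a matrix whose entries are polynomials in noncommuting variables. The
largest rank that $L$ attains when complex $t\times t$ matrices are substituted
for the variables is a multiple of $t$.
\end{Lemma}
\begin{proof}
The largest rank is the rank over a rational function field that is obtained by
substituting $t\times t$ matrices of independent indeterminates. By Amitsur's
theorem \cite[Theorem~2.5]{DM18}, these matrices and the scalar matrices $cI_t$,
$c\in\C$, lie in a division subring of the $t\times t$ matrices over that field.
Elimination over this division ring reduces $L$ to
$I_t\oplus\cdots\oplus I_t\oplus0$.
\end{proof}

The second is Lin's theorem. We apply it only to slowly varying weighted shifts,
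whose approximation by normal matrices goes back to Berg \cite{Berg}.

\begin{Lemma}[\cite{Lin}]\label{lin}
For each $\epsilon>0$ there is $\eta>0$, independent of $n$, such that every
$A\in\C^{n\times n}$ with $\|A\|\leq2$ and $\|A^\ast A-AA^\ast\|\leq\eta$ lies
within distance $\epsilon$ of a normal matrix.
\end{Lemma}

The last lemma of this section uses a block form of Ackermann's pole placement
formula. It produces many feedback matrices with the same closed-loop Jordan form.

\begin{Lemma}\label{feed}
Let $p$ be monic of degree $m+1\geq2$, let $t\geq m+1$ and $n=mt$. There is
$\Gamma\in\C^{n\times n}$ with $p(\Gamma)=0$ and the following property. Let
$T\in\C^{n\times n}$ and $K\in\C^{n\times t}$ be such that the Krylov matrix
$[K,TK,\ldots,T^{m-1}K]$ is nonsingular. Then
\[
\mathcal{F}(T,K):=\{T-KC':\ C'\in\C^{t\times n},\
T-KC'\mbox{ is similar to }\Gamma\}
\]
is nonempty, and the differences of its elements have no common nonzero null
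vector.
\end{Lemma}
\begin{proof}
Fix $Z_0\in\C^{t\times t}$ with minimal polynomial $p$, and write
\begin{align}\label{dd}
\frac{p(x)-p(y)}{x-y}=\sum_{i=0}^mx^ip_i(y)=\sum_{j=0}^mp_j(x)y^j,
\end{align}
where $p_i$ is monic of degree $m-i$. Let $C$ consist of the last $t$ rows of the
inverse of the Krylov matrix. Then $CT^jK=0$ for $j\leq m-2$ and $CT^{m-1}K=I$.
The matrix $O$ with block rows $C,CT,\ldots,CT^{m-1}$ is nonsingular, because its
product with the Krylov matrix is block antitriangular with identity blocks on
the antidiagonal.

For $Z$ similar to $Z_0$, put
\[
C_Z=\sum_{i=0}^mZ^iCp_i(T)=\sum_{j=0}^mp_j(Z)CT^j,\qquad T_Z=T-KC_Z.
\]
Then $CT_Z^j=CT^j$ for $j<m$ and $CT_Z^m=CT^m-C_Z$, so that
\[
\Sigma:=\sum_{j=0}^mp_j(Z)CT_Z^j=0.
\]
Thus $OT_ZO^{-1}$ is the block companion matrix $\Gamma_Z$ of
$\sum_jp_j(Z)y^j$. It is similar to $\Gamma:=\Gamma_{Z_0}$, which does not depend
on $T$ or $K$. Hence $T_Z\in\mathcal{F}(T,K)$. By \eqref{dd},
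$0=Z\Sigma-\Sigma T_Z=p(Z)C-Cp(T_Z)$. It follows that $Cp(T_Z)=0$, then
$Op(T_Z)=0$, and so $p(\Gamma)=0$.

Now let $w$ be a vector such that $T_Zw$ does not depend on $Z$, and put
$w_i=Cp_i(T)w$. Since $K$ has full column rank, $c=\sum_{i=1}^mZ^iw_i$ does not
depend on $Z$. Take $Z=(I+\epsilon uv^\ast)Z_0(I+\epsilon uv^\ast)^{-1}$ and
differentiate at $\epsilon=0$ to obtain
\[
(v^\ast c)u=\sum_{i=1}^m(v^\ast w_i)Z_0^iu\qquad\mbox{for all }u,v\in\C^t.
\]
The matrices $I,Z_0,\ldots,Z_0^m$ are linearly independent, so
$w_1=\cdots=w_m=0$. As $p_1,\ldots,p_m$ span the polynomials of degree less than
$m$, we get $Ow=0$ and $w=0$.
\end{proof}

\section{Main results on the DARE}

This section has two parts. The first introduces families $\cZ(m,t)$ of
degenerate data. A scheme with few inversions that runs at one degenerate point
must also run on a family with small $m$, whereas an accurate scheme cannot. The
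second part finds the degenerate point and derives the lower bound.

\subsection{The behaviour of a scheme at degenerate data}

Fix a scheme of type $(d_1,\ldots,d_s)$. We take $G=I$ and describe the data by
$(A,A^\ast,Q)$, where $Q=I+H+A^\ast A$. We then extend the scheme to arbitrary
triples $\xi=(A,B,Q)$ of square matrices of equal size, with $B$ playing the role
of $A^\ast$.

Put $\xi^\sharp=(B^\ast,A^\ast,Q^\ast)$, and $F^\sharp(\xi)=F(\xi^\sharp)^\ast$
for a matrix-valued function $F$. In the formulas of the scheme, replace $G$,
$H$, $A^\ast$ and $F_i^{-\ast}$ by $I$, $Q-I-BA$, $B$ and $(F_i^\sharp)^{-1}$,
respectively. Let $\cD_0$ be the set of all triples, and let
\[
\cD_j=\{\xi\in\cD_{j-1}:\ F_j(\xi)\mbox{ and }F_j^\sharp(\xi)
\mbox{ are nonsingular}\}.
\]
By induction, $F_j$ and $F_j^\sharp$ are defined on $\cD_{j-1}$, and $\cD_j$ is
invariant under $\sharp$. The blocks of $F_j^\sharp$, like those of $F_j$, are
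polynomials in $A,B,Q$ and the blocks of $F_i^{-1}$ and $(F_i^\sharp)^{-1}$,
$i<j$. For Hermitian $H$, the original scheme runs at $(A,I,H)$ if and only if
$(A,A^\ast,I+H+A^\ast A)\in\cD_s$, and the outputs then agree.

The next lemma is a form of the usual linearization of rational expressions
(cf.~\cite{HW}). Its proof is given in the Appendix.

\begin{Lemma}\label{linz}
There are square matrices $L_0=I,L_1,\ldots,L_s$ of polynomials in $A,B,Q$ such
that
\begin{itemize}
\item[{\rm(a)}] $\xi\in\cD_j$ if and only if $L_j(\xi)$ and $L_j^\sharp(\xi)$ are
nonsingular;
\item[{\rm(b)}] $\nul L_j(\xi)=\nul F_j(\xi)$ for $j\geq1$ and $\xi\in\cD_{j-1}$.
\end{itemize}
Moreover, for each size $n$, the output $Y$ is a rational function of the entries
of $\xi$ whose denominator has no zero on $\cD_s$.
\end{Lemma}

The entries of $L_j^\sharp$ are also polynomials in $A,B,Q$. In particular,
$\cD_j$ is open in each size, and a direct sum of triples lies in $\cD_j$ exactly
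when every summand does.

For square matrices $W,T,S$ of equal size, let
\[
\Phi(W,T,S)=(WT,\ SW,\ W+SWT).
\]
If $X\geq0$, then $\Phi(I+X,T,T^\ast)$ describes the equation with
\begin{align}\label{inst}
A=(I+X)T,\qquad G=I,\qquad H=X-T^\ast(X+X^2)T,
\end{align}
which has the solution $X$ with $T_X=T$. The degenerate data are those for which
$W$ is singular. For $m,t\geq1$, define
\[
\cZ(m,t)=\{\Phi(W,T,S):\ W,T,S\in\C^{mt\times mt},\ \nul W\geq t\}.
\]
Since $\Phi(W,T,S)^\sharp=\Phi(W^\ast,S^\ast,T^\ast)$, these sets are invariant
under $\sharp$. The direct sum of $k$ copies of a point of $\cZ(m,t)$ lies in
$\cZ(m,kt)$. For $m\geq2$ we also have
\begin{align}\label{sum}
\xi\in\cZ(m-1,t),\quad\xi'\in\cZ(m+1,t)\quad\Longrightarrow\quad
\xi\oplus\xi'\in\cZ(m,2t).
\end{align}

\begin{Proposition}\label{prop1}
If $\cD_s$ meets $\cZ(M,1)$ for some $M$, then $\cD_s$ meets $\cZ(m,t)$ for some
$t$ and some $m\leq(1+d_1)\cdots(1+d_s)$.
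\end{Proposition}
\begin{proof}
The set $\cD_0$ meets $\cZ(1,1)$. Suppose that $\cD_{j-1}$ meets $\cZ(m,t)$. It
suffices to show that $\cD_j$ meets $\cZ(m',t')$ for some $t'$ and some
$m'\leq(1+d_j)m$.

The points of $\cZ(i,\tau)$ are the triples $\Phi(UV,T,S)$, where $U$ is
$i\tau\times(i-1)\tau$, $V$ is $(i-1)\tau\times i\tau$, and $U,V,T,S$ are
otherwise arbitrary; for $i=1$ we read $UV=0$. Partition these four matrices into
$\tau\times\tau$ blocks. Then $L_j(\Phi(UV,T,S))$ is a square matrix of
polynomials in the blocks. By Lemma~\ref{reg}, the smallest nullity of $L_j$ on
$\cZ(i,\tau)$ is a multiple of $\tau$. Hence the minimum
\[
\kappa(i):=\min\Bigl\{\frac{\nul L_j(\xi)}{\tau}:\ \tau\geq1,\
\xi\in\cZ(i,\tau)\Bigr\}
\]
exists and is a nonnegative integer.

Let $i\geq2$. By taking direct sums of copies, we may choose minimizers for
$\kappa(i-1)$ and $\kappa(i+1)$ with the same $\tau$. Nullities add under direct
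sums, so \eqref{sum} yields
\begin{align}\label{convex}
2\kappa(i)\leq\kappa(i-1)+\kappa(i+1).
\end{align}
Since $\cD_s\subseteq\cD_j$, we have $\kappa(M)=0$. At a point of
$\cD_{j-1}\cap\cZ(m,t)$ the matrix $F_j$ has size $d_jmt$, so
Lemma~\ref{linz}(b) gives $\kappa(m)\leq d_jm$.

Let $m'$ be the smallest zero of $\kappa$. By \eqref{convex} and integrality,
\[
\kappa(i)-\kappa(i+1)\geq\kappa(m'-1)-\kappa(m')\geq1,\qquad1\leq i<m'.
\]
If $m'>m$, summation over $m\leq i<m'$ gives $m'-m\leq\kappa(m)\leq d_jm$. Thus
$m'\leq(1+d_j)m$ in all cases.

Because $\kappa(m')=0$, there is $t'$ such that $\det L_j$ is not identically
zero on $\cZ(m',t')$. By invariance under $\sharp$, neither is $\det L_j^\sharp$.
Both are polynomials in the entries of $U,V,T,S$, so their product is not
identically zero. By Lemma~\ref{linz}(a), $\cD_j$ meets $\cZ(m',t')$.
\end{proof}

\begin{Proposition}\label{prop2}
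If the scheme is $p$-exact and $\cD_s$ meets $\cZ(m,t)$, then $\deg p\leq m$.
\end{Proposition}
\begin{proof}
Suppose that $\deg p>m$. A $p$-exact scheme is exact for every monic divisor of
$p$, so we may assume that $\deg p=m+1$. By taking direct sums we may assume that
$t\geq m+1$. Let $n=mt$, and let $\Gamma$ be given by Lemma~\ref{feed}.

\emph{Step 1.} We claim that
\begin{align}\label{ident}
Y(\Phi(W,T,S))=W-I
\end{align}
whenever $T$ and $S^\ast$ are similar to $\Gamma$ and $\Phi(W,T,S)\in\cD_s$.

Write $T=P\Gamma P^{-1}$ and $S=R^{-1}\Gamma^\ast R$. By Lemma~\ref{linz}, the
difference of the two sides of \eqref{ident} is a rational function of the
entries of $(W,P,R)$, and its denominator is nonzero at the points in question.
We show that its numerator is the zero polynomial.

Consider the real subspace given by $W=W^\ast$ and $R=P^\ast$, on which
$S=T^\ast$. Put $X=W-I$ and define $H$ by \eqref{inst}. Since $\rho(\Gamma)<1$,
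some $P$ makes $\|T\|<1$, and then $H>0$ for $X=\epsilon I$ with small
$\epsilon>0$. Hence $X>0$ and $H>0$ on a nonempty open part of the real subspace.
There $X=X_\star$ by Lemma~\ref{bvp}(d), and $p(T_{X_\star})=p(T)=0$. By
exactness, these points give triples in $\cD_s$ and the numerator vanishes at
them. A real basis of the subspace is a complex basis of the space of all
$(W,P,R)$. The numerator therefore vanishes identically.

\emph{Step 2.} Let $\xi_0=\Phi(W,T,S)\in\cD_s$ with $\nul W\geq t$. Choose
$K,K'\in\C^{n\times t}$ of full column rank with $WK=0$ and $W^\ast K'=0$. The
determinant of $[K,TK,\ldots,T^{m-1}K]$ is a nonzero polynomial in $T$, as one
sees by taking a block shift in a basis that starts with $K$. The same is true
for $S^\ast$ and $K'$. Since $\cD_s$ is open, we may perturb $T$ and $S$ and
assume that both Krylov matrices are nonsingular.

Let $T'\in\mathcal{F}(T,K)$ and $(S')^\ast\in\mathcal{F}(S^\ast,K')$. Then
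$WT'=WT$ and $S'W=SW$, so $\Phi(W,T',S')=\xi_0$. For $E\in\C^{n\times n}$, apply
\eqref{ident} to
\[
\Phi(W+\epsilon E,T',S')=\xi_0+\epsilon\,(ET',\ S'E,\ E+S'ET')
\]
and differentiate at $\epsilon=0$. If the linear maps
$\Lambda_1,\Lambda_2,\Lambda_3$ are the partial derivatives of $Y$ at $\xi_0$
with respect to $A,B,Q$, we obtain
\begin{align}\label{lam}
\Lambda_1(ET')+\Lambda_2(S'E)+\Lambda_3(E+S'ET')=E
\end{align}
for all such $E$, $T'$ and $S'$.

\emph{Step 3.} Let $\delta T$ be the difference of any two choices of $T'$, and
$\delta S$ that of any two choices of $S'$. By Lemma~\ref{feed}, the rows of the
matrices $\delta T$ together span all row vectors, and the columns of the
matrices $\delta S$ together span $\C^n$. Hence each of the three families
$\delta S\,E\,\delta T$, $E\,\delta T$ and $\delta S\,E$ spans $\C^{n\times n}$.

Taking differences of \eqref{lam} in both $T'$ and $S'$ gives
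$\Lambda_3(\delta S\,E\,\delta T)=0$, so $\Lambda_3=0$. Differences in one
variable now give $\Lambda_1(E\,\delta T)=0$ and $\Lambda_2(\delta S\,E)=0$, so
$\Lambda_1=\Lambda_2=0$. This contradicts \eqref{lam} for $E\neq0$.
\end{proof}

\subsection{A lower bound on the number of inversions}

Degenerate points can be built from weighted shifts, with a very small weight $H$.

\begin{Lemma}\label{shift}
Let $a_1,\ldots,a_{n-1}>0$, and define $A$ by $Ae_j=a_je_{j+1}$ for $j<n$ and
$Ae_n=0$. Put $c_1=1$, $c_{j+1}=1+a_j^2c_j$ and $H=-c_n^{-1}e_ne_n^\ast$. Then
$(A,A^\ast,I+H+A^\ast A)\in\cZ(n,1)$.
\end{Lemma}
\begin{proof}
Let $W$ be diagonal with entries $w_j=1-1/c_j$. Then $w_1=0$ and
$w_{j+1}=a_j^2c_j/c_{j+1}>0$. Define $Te_j=(a_j/w_{j+1})e_{j+1}$ for $j<n$ and
$Te_n=0$, so that $WT=A$. The matrix $W+T^\ast WT$ is diagonal. Its last entry is
$1-1/c_n$, and for $j<n$ its $j$th entry is
\[
w_j+\frac{a_j^2}{w_{j+1}}=1-\frac1{c_j}+\frac{c_{j+1}}{c_j}=1+a_j^2.
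\]
Thus $\Phi(W,T,T^\ast)=(A,A^\ast,I+H+A^\ast A)$.
\end{proof}

We can now prove the lower bound. Let $J_n$ be the shift of Lemma~\ref{shift}
with all weights equal to one.

\begin{Theorem}\label{main}
Assume that a scheme of type $(d_1,\ldots,d_s)$ is $p$-exact and that
$\deg p>(1+d_1)\cdots(1+d_s)$. Then the following statements hold.
\begin{itemize}
\item[{\rm(a)}] For every $n$, the scheme breaks down at
\[
A=2J_n,\qquad G=I,\qquad H=-\frac{3}{4^n-1}\,e_ne_n^\ast.
\]
\item[{\rm(b)}] The scheme breaks down at a scalar DARE $(A,G,H)=(a,1,0)$ with
$|a|\leq1$.
\end{itemize}
\end{Theorem}
\begin{proof}
By Propositions~\ref{prop1} and~\ref{prop2}, $\cD_s$ meets none of the sets
$\cZ(n,1)$. The scheme therefore breaks down at all the data $(A,I,H)$ of
Lemma~\ref{shift}. The weights $a_j=2$ give $c_n=(4^n-1)/3$, which proves (a).

Suppose that (b) fails, and put
\[
\Psi(A,H)=(L_s\oplus L_s^\sharp)(A,\ A^\ast,\ I+H+A^\ast A).
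\]
Then $\Psi(a,0)$ is nonsingular for all scalars $a$ with $|a|\leq1$. By
compactness, there are $\delta\in(0,1]$ and $\gamma>0$ such that its smallest
singular value is at least $\gamma$ for $|a|\leq1+\delta$. If $A'$ is a normal
matrix of any size with $\|A'\|\leq1+\delta$, then $\Psi(A',0)$ is unitarily
similar to a direct sum of such matrices and obeys the same bound.

The blocks of $\Psi$ are fixed polynomials in $A,A^\ast,H$. Hence $\Psi$ is
Lipschitz on the set $\|A\|,\|H\|\leq2$, with a constant independent of $n$. Put
$b=1+\delta/2$. It follows that there is $\epsilon\in(0,\delta/2)$, independent
of $n$, such that $\Psi(A,H)$ is nonsingular whenever $\|A\|\leq b$,
$\|H\|\leq\epsilon$ and $A$ is within distance $\epsilon$ of a normal matrix.

For integers $k\geq1$ and $n>2k$, apply Lemma~\ref{shift} with
\[
a_j=b\min\{j/k,\ 1,\ (n-j)/k\}.
\]
With $a_0=a_n=0$, the matrix $A^\ast A-AA^\ast$ is diagonal with entries
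$a_j^2-a_{j-1}^2$, so its norm is at most $2b^2/k$. By Lemma~\ref{lin} we can fix
$k$ so that $A$ is within $\epsilon$ of a normal matrix for all $n>2k$.
Furthermore,
\[
\|H\|^{-1}=c_n\geq\prod_{j=1}^{n-1}a_j^2
=b^{2(n-1)}\Bigl(\frac{k!}{k^k}\Bigr)^4,
\]
which tends to infinity with $n$. For large $n$ the matrix $\Psi(A,H)$ is
therefore nonsingular, and the scheme runs at $(A,I,H)$. This contradicts the
first paragraph of the proof.
\end{proof}

The scalar equations in part (b) are those of \cite[Remark~3.1]{Chiang}. The next
result states the lower bound in terms of the usual ways of describing the speed
of a doubling-type method.

\begin{Corollary}\label{cor}
Assume that a scheme of type $(d_1,\ldots,d_s)$ runs on every solvable DARE with
$G=I$ and $H\neq0$. Let $f$ be analytic in $\mathbb{D}$ with at least $N$ zeros
there, counted with multiplicity; for instance, $f(z)=z^N$. Then \eqref{bound}
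holds if one of the following conditions is satisfied for all DAREs with $G=I$
and $H>0$.
\begin{enumerate}
\item The output is $H_N$.
\item The output satisfies $\|Y-X_\star\|\leq c\,\|f(T_{X_\star})\|^\alpha$,
where $c,\alpha>0$ may depend arbitrarily on the data.
\item The outputs are the coefficients $(A',G',H')$ of a new DARE that has the
solution $X_\star$ with closed-loop matrix $f(T_{X_\star})$.
\end{enumerate}
\end{Corollary}
\begin{proof}
The DARE $(a\oplus0,I_2,0\oplus1)$ has the solution $0\oplus1$. The scheme runs
on it, and hence on its summand $(a,1,0)$, for every $a$. By
Theorem~\ref{main}(b), it remains to find $p$ of degree $N$ for which the scheme
is $p$-exact. In case 1, take $p=z^N$ and use \eqref{err}. Otherwise let $p$ be
formed from $N$ zeros of $f$, so that $p(T_{X_\star})=0$ implies
$f(T_{X_\star})=0$. This settles case 2. In case 3 it gives
$A'=(I+G'X_\star)f(T_{X_\star})=0$, and so $H'=X_\star$.
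\end{proof}

\begin{Remark}
When $G=I$, the matrix $W=I+X$ solves $W+A^\ast W^{-1}A=Q$, and $T_X=W^{-1}A$.
Passing between the two equations needs no inversion. Theorem~\ref{main}
therefore applies equally to schemes for this equation, such as cyclic reduction.
\end{Remark}

\section{An accelerated iteration and examples}

We now show that \eqref{bound} is attained, and that the lower bound disappears
in the regular case. Two examples in exact arithmetic follow.

\subsection{Acceleration with the fewest inversions}

The semigroup operation of \cite{LC20,Chiang} joins two trajectories end to end,
producing $\mathbb{X}_{k+\ell}$ from $\mathbb{X}_k$ and $\mathbb{X}_\ell$ with one
inversion. Its best use follows a shortest addition chain for $r$, which can be
longer than $\lceil\log_2r\rceil$. We remove this loss by letting the
trajectories overlap, as in Schwarz domain decomposition.

By Lemma~\ref{bvp}(a), there are matrices $\Theta_{m,i}$, $0\leq i\leq m$, such
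that every trajectory of length $m$ satisfies
\[
\bb x_i\\y_i\eb=\Theta_{m,i}\bb x_0\\y_m\eb.
\]
We call them the table of length $m$. By Lemma~\ref{bvp}(b),
\begin{align}\label{ends}
\Theta_{m,0}=\bb I&0\\H_m&A_m^\ast\eb,\qquad
\Theta_{m,m}=\bb A_m&-G_m\\0&I\eb.
\end{align}
Thus the table contains $\mathbb{X}_m$, and the table of length one is given by
the data.

\begin{Lemma}\label{glue}
Let $m\leq N\leq(1+d)m$. The table of length $N$ can be obtained from the table
of length $m$ by sums, products and the inversion of one $d\times d$ block matrix,
which is nonsingular for all data in $\mathbb{K}_n$.
\end{Lemma}
\begin{proof}
Choose $0=k_0\leq k_1\leq\cdots\leq k_d=N-m$ with $k_\ell-k_{\ell-1}\leq m$. For
$0\leq\ell\leq d$, let $(x^{(\ell)},y^{(\ell)})$ be the trajectory on the index
interval $[k_\ell,k_\ell+m]$ with
\[
x^{(\ell)}_{k_\ell}=u_\ell,\qquad y^{(\ell)}_{k_\ell+m}=v_\ell.
\]
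The given table expresses it in terms of $u_\ell$ and $v_\ell$. Set $u_0=x_0$ and
$v_d=y_N$, and impose
\begin{align}\label{match}
u_\ell=x^{(\ell-1)}_{k_\ell},\qquad v_{\ell-1}=y^{(\ell)}_{k_{\ell-1}+m},
\qquad1\leq\ell\leq d.
\end{align}
Under these conditions, Lemma~\ref{bvp}(a) shows that consecutive pieces agree on
their common interval $[k_\ell,k_{\ell-1}+m]$. The pieces then form one
trajectory of length $N$ with the prescribed $x_0$ and $y_N$.

The first equations in \eqref{match} express each $u_\ell$ in terms of
$x_0,v_0,\ldots,v_{\ell-1}$ by substitution. The remaining equations become a
$d\times d$ block system for $v_0,\ldots,v_{d-1}$. A solution of the homogeneous
system gives a trajectory with $x_0=y_N=0$, and so it is zero. The system is
therefore nonsingular, and its inverse yields the new table.
\end{proof}

\begin{Theorem}\label{exact}
For positive integers $N,d_1,\ldots,d_s$, the following statements are equivalent.
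\begin{itemize}
\item[{\rm(a)}] $N\leq(1+d_1)\cdots(1+d_s)$.
\item[{\rm(b)}] Some scheme of type $(d_1,\ldots,d_s)$ computes $\mathbb{X}_N$
without breakdown on $\mathbb{K}_n$ for every $n$.
\item[{\rm(c)}] Some scheme of this type runs on all scalar data $(a,1,0)$ with
$|a|\leq1$ and is $p$-exact for some $p$ of degree $N$.
\end{itemize}
In particular, the least number of inversions of size $n$ in a scheme that
performs an AFPI step of order $r$ on every solvable DARE is
$\lceil\log_2r\rceil$.
\end{Theorem}
\begin{proof}
Given (a), apply Lemma~\ref{glue} successively with the lengths
$\min\{N,(1+d_1)\cdots(1+d_j)\}$, $j=1,\ldots,s$, to obtain (b). By \eqref{err},
(b) implies (c) with $p=z^N$. Theorem~\ref{main}(b) shows that (c) implies (a).
The last assertion is the case $d_1=\cdots=d_s=1$, since a scheme that computes
$\mathbb{X}_r$ on every solvable DARE satisfies (c) with $N=r$.
\end{proof}

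When $d=1$, overlaps of length zero or one suffice, and only the entries
$i=0,1,m-1,m$ of each table are needed.

\begin{Algorithm}\label{alg}
{\rm(One step of AFPI of order $r$ with $\lceil\log_2r\rceil$ inversions)}
\begin{enumerate}
\item Put $s=\lceil\log_2r\rceil$ and $m=1$. Form $\Theta_{1,0}$ and
$\Theta_{1,1}$ from \eqref{ends}.
\item For $j=1,\ldots,s$, put $N=\lceil r/2^{s-j}\rceil$, $k=N-m$ and
$\ell=2m-N\in\{0,1\}$. Let $[\alpha,\ \beta]$ be the first block row of
$\Theta_{m,k}$ and $[\gamma,\ \delta]$ the second block row of $\Theta_{m,\ell}$.
Compute
\begin{align*}
[U_1,\ U_2]&=(I-\beta\gamma)^{-1}[\alpha,\ \beta\delta],\\
\Theta_{N,i}&=\Theta_{m,i}\bb I&0\\ \gamma U_1&\gamma U_2+\delta\eb,
\qquad i=0,1,\\
\Theta_{N,N-i}&=\Theta_{m,m-i}\bb U_1&U_2\\0&I\eb,\qquad i=0,1,
\end{align*}
and set $m=N$.
\item Read $\mathbb{X}_r$ from $\Theta_{r,0}$ and $\Theta_{r,r}$.
\end{enumerate}
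\end{Algorithm}

Step 2 solves \eqref{match}, which here reads $u_1=\alpha x_0+\beta v_0$,
$v_0=\gamma u_1+\delta y_N$. For $\ell=0$ it inverts $I+G_mH_m$, as SDA does. The
algorithm uses $O(\log r)$ matrix products. Repeating it generates the AFPI
sequence, so the convergence theorem \cite[Theorem~4.1]{Chiang} applies without
change.

We turn to the regular case. With $z_i=[x_i^\top,\ y_i^\top]^\top$, the equations
\eqref{traj} read $\mathcal{M}z_i=\mathcal{L}z_{i+1}$, where
\[
\mathcal{M}=\bb A&0\\-H&I\eb,\qquad\mathcal{L}=\bb I&G\\0&A^\ast\eb.
\]
The following construction rests on the familiar shift-and-invert transformation
of this pencil.

\begin{Proposition}\label{four}
For every $N\geq1$ and $\lambda\in\C$, there is a scheme of type $(1,1,1,1)$ that
computes $\mathbb{X}_N$ and, on $\mathbb{K}_n$, breaks down exactly when
$\mathcal{M}-\lambda\mathcal{L}$ is singular. For $\lambda=1$, it runs on every
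solvable DARE with $\rho(T_{X_\star})<1$.
\end{Proposition}
\begin{proof}
Put $C=(\mathcal{M}-\lambda\mathcal{L})^{-1}\mathcal{L}$. Trajectories satisfy
$(I+\lambda C)z_i=Cz_{i+1}$, and hence
\begin{align}\label{pow}
(I+\lambda C)^Nz_0-C^Nz_N=0.
\end{align}
The polynomials $(1+\lambda x)^N$ and $x^N$ are coprime, so this system has full
row rank $2n$. Its solution space has dimension $2n$ and, by Lemma~\ref{bvp}(a),
consists exactly of the end values of trajectories. Therefore the columns that
multiply $y_0$ and $x_N$ form a nonsingular $2\times2$ block matrix. Inverting it
gives $\mathbb{X}_N$ by Lemma~\ref{bvp}(b).

Each of the two inversions of size $2n$ can be replaced by two of size $n$. Write
$F^{-1}=(F^\ast F)^{-1}F^\ast$, and invert the leading block of $F^\ast F$ and its
Schur complement. This succeeds exactly when $F$ is nonsingular.

Finally, let $X\geq0$ be a solution. Multiply $\mathcal{M}-\lambda\mathcal{L}$ on
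the right by $\left[\begin{smallmatrix}I&0\\X&I\end{smallmatrix}\right]$, and
subtract $A^\ast X(I+GX)^{-1}$ times the first block row from the second. The
result is block triangular, and
\begin{align}\label{det}
\det(\mathcal{M}-\lambda\mathcal{L})
=\det(I+GX)\,\det(T_X-\lambda I)\,\det(I-\lambda T_X^\ast).
\end{align}
This is nonzero when $\lambda=1$ and $\rho(T_X)<1$.
\end{proof}

\begin{Remark}
Let $0<|\lambda|\leq1$. By \eqref{det}, the scheme of Proposition~\ref{four} is
$z^N$-exact, and among the data $(a,1,0)$ with $|a|\leq1$ it breaks down only at
$a=\lambda$. Thus no nonzero point of the closed unit disk can be omitted from
Theorem~\ref{main}(b) or from Theorem~\ref{exact}(c).
\end{Remark}

\subsection{Examples}

\begin{example}
Let $r=7$, $n=1$ and $A=G=H=1$.
\end{example}
The original AFPI step uses six inversions, and a shortest addition chain uses
four. Algorithm~\ref{alg} passes through the lengths $1,2,4,7$ and uses three.
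The first two passes invert $2$ and $13/4$ and give $A_4=1/13$, $H_4=21/13$. In
the last pass, $\alpha=\delta=1/13$ and $\gamma=-\beta=8/13$. Hence
$1-\beta\gamma=233/169$, $\gamma U_1=8/233$ and
\[
H_7=\frac{21}{13}+\frac1{13}\cdot\frac8{233}=\frac{377}{233}.
\]
This agrees with the fixed-point iterates
$1,\frac32,\frac85,\frac{21}{13},\frac{55}{34},\frac{144}{89},\frac{377}{233}$.

\begin{example}
Let $A=2J_n$, $G=I$ and $H=0$, and consider the perturbed weight
$\widetilde H=-3(4^n-1)^{-1}e_ne_n^\ast$.
\end{example}
Here $X_\star=0$ and $\rho(T_{X_\star})=0$. A randomly chosen $\lambda$ in
Proposition~\ref{four} avoids exact breakdown with probability one. However,
Theorem~\ref{main}(a) shows that \emph{every} $p$-exact scheme whose degree
exceeds the bound \eqref{bound} breaks down when $H$ is replaced by
$\widetilde H$, however its parameters were chosen. For $n=27$ we already have
$\|\widetilde H\|<2^{-52}$.

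For fixed $r$ and large $n$, Algorithm~\ref{alg} runs on the perturbed data.
Indeed, induction on its passes shows that the computed table entries are bounded
independently of $n$ and that their lower left blocks are $O(4^{-n})$. Every
matrix that it inverts is therefore $I+O(4^{-n})$.

\section{Concluding remarks}

Among branch-free matrix formulas that are independent of the dimension and run on
every solvable DARE, a step of order $r$ costs exactly $\lceil\log_2r\rceil$
inversions, however many products are allowed. The count $r-1$ of AFPI can be
lowered to this value, and no order gains more per inversion than SDA does. If
the case $\rho(T_{X_\star})\geq1$ is given up, four inversions serve for all
orders.

The lower bound concerns inversions and not floating-point operations. It does not
cover algorithms that branch, access individual entries or use orthogonal
factorizations. Nor does it cover methods that replace inverses by polynomial
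approximations and thereby lose exactness. We do not know whether a logarithmic
bound persists when exactness is relaxed to a fixed relative error, uniform over
all data with $T_{X_\star}^N=0$.

\section*{Appendix: Proof of Lemma~\ref{linz}}

\begin{proof}
Call a block matrix function $E$ representable on a set $\cD$ if $E=UP^{-1}V$ on
$\cD$, where $U,P,V$ are matrices of polynomials in $A,B,Q$ and $P$ is
nonsingular throughout $\cD$. Polynomial matrices are representable. So are sums
and products of representable functions, since
\begin{align*}
E_1+E_2&=\bb U_1&U_2\eb\bb P_1&0\\0&P_2\eb^{-1}\bb V_1\\V_2\eb,\\
E_1E_2&=\bb U_1&0\eb\bb P_1&-V_1U_2\\0&P_2\eb^{-1}\bb0\\V_2\eb.
\end{align*}
Extracting and assembling blocks are special cases of these operations.

If $E=UP^{-1}V$ is square, it is the Schur complement of $P$ in the polynomial
matrix
\[
\widetilde E=\bb P&V\\-U&0\eb.
\]
Hence $\nul\widetilde E=\nul E$ on $\cD$. On the subset where $E$ is nonsingular,
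$E^{-1}$ is the trailing block of $\widetilde E^{-1}$ and is thus representable.

By induction, $F_j$ and $F_j^\sharp$ are representable on $\cD_{j-1}$, and $Y$ is
representable on $\cD_s$. The assertion about $Y$ follows from Cramer's rule.
Define
\[
L_j=L_{j-1}\oplus L_{j-1}^\sharp\oplus\widetilde F_j.
\]
Part (a) is trivial for $j=0$; assume it for $j-1$. Then the first two summands
are both nonsingular exactly on $\cD_{j-1}$, which gives (b). It also shows that
$L_j(\xi)$ is nonsingular if and only if $\xi\in\cD_{j-1}$ and $F_j(\xi)$ is
nonsingular. Applying this to $\xi$ and to $\xi^\sharp$ proves (a) for $j$.
\end{proof}

\end{document}
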